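# Multiplying Probabilistic Circuits Without a Vtree

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for multiplying probabilistic circuits (PCs) usually require at least one factor to follow a fixed vtree. This excludes models, such as probabilistic context-free grammars, that mix exponentially many vtrees. We give exact multiplication algorithms for two smooth and decomposable circuits, neither of which need be structured.

Let the circuits have size $s$ over $n$ finite-valued variables. Suppose we are given a bound $w$ on the treewidth of the graph formed by any two parses, one from each circuit, with overlapping supports. We construct a smooth and decomposable product circuit of size $s^{O(w)}$ for fixed $w$, and of size $s^{O(w\log^3 w\,\log n)}$ in general.

We then determine the cost of multiplying two *contiguous* PCs. For Boolean variables and $n^2\le s\le 2^n$, the worst-case size of a nonnegative decomposable circuit for their product is $2^{\Theta(\sqrt{n\log s})}$. In particular, the length-$n$ distributions of two fixed probabilistic context-free grammars in Chomsky normal form can be multiplied exactly with $2^{O(\sqrt{n\log n})}$ operations. Three contiguous PCs can require size $2^{\Omega(n)}$.

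## 1 INTRODUCTION

Conditioning on a constraint, taking an expectation and normalizing a squared model all reduce to multiplying two circuits (Vergari et al., 2021). This is easy when both circuits follow the same vtree. Zhang, Wang, Arenas and Van den Broeck (2025) showed that a shared vtree is unnecessary. They studied *contiguous* circuits, whose scopes are intervals of a common variable order. Such a circuit can be multiplied by a hidden Markov model in polynomial time, and by a contiguous structured circuit of logarithmic depth in quasi-polynomial time.

Their method reads one factor as a fixed latent tree and restructures it to fit the other. It therefore needs one structured factor, and it gives no subexponential bound for two general contiguous circuits. Two questions remain. What makes a product tractable when neither factor has a vtree? And how much does contiguity alone help?

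We approach both questions through *parses*, the trees obtained by choosing one child at each sum node. A product of circuits is a sum over pairs of parses, and each pair forms a graph. If these graphs have small separators, dynamic programming over separators can reach every pair. However, it reaches different pairs different numbers of times, so it computes the wrong distribution. Our main technical task is to choose separators canonically, in a way that can be verified from the boundaries of the pieces alone.

We prove the following.

1. For arbitrary smooth and decomposable circuits, a treewidth bound $w$ on these graphs gives exact multiplication in polynomial time for fixed $w$ (Theorem 4.2). In general the size is $s^{O(w\log^3w\log n)}$ (Theorem 4.6). The second bound rests on a maximum flow that has a *unique* short local certificate.
2. Over unrestricted finite domains, a class of pairs of circuit architectures has polynomial-size nonnegative products if and only if this treewidth is bounded (Corollary 4.8).
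3. Any two contiguous circuits can be multiplied in size $s^{O(\sqrt n)}$, and in size $s^{O(1)}2^{O(\sqrt{n\log s})}$ over Boolean variables (Theorem 5.3). To our knowledge, no $2^{o(n)}$ bound was known for polynomial-size inputs.
4. The Boolean bound is optimal for nonnegative circuits when $n^2\le s\le2^n$, up to the constant in the exponent (Theorem 5.5). It does not extend to three factors (Proposition 5.6).

## 2 PROBABILISTIC CIRCUITS

**Notation.** The variables $X_1,\dots,X_n$, with $n\ge2$, have finite domains. We put $N=2n-2$. The word "first" refers to a total order fixed in advance. Running times count an arithmetic operation on weights as one step.

**Definition 2.1 (Circuit).** A circuit is a rooted DAG of weighted sum nodes, product nodes and univariate leaves. Its size is the number of edges plus the number of entries in its leaf tables. It is a *PC* if all weights and entries are nonnegative. It is

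- *smooth* if the children of each sum have equal scopes;
- *decomposable* if the children of each product have disjoint scopes;
- *deterministic* if each sum has at most one nonzero child on every input;
- *contiguous* if every scope is an interval of $X_1,\dots,X_n$.

All circuits below are smooth and decomposable. We allow unnormalized PCs, since a nonzero PC can be normalized in one pass. The upper bounds also allow negative weights.

Input circuits are in the usual normal form: sums and binary products alternate, the root is a sum, and univariate nodes are leaves. Conversion to this form takes polynomial time and preserves contiguity and determinism. Each sum node $u$ then satisfies
$$p_u=\sum_{(u,u_1,u_2)}\theta(u,u_1,u_2)\,p_{u_1}p_{u_2},$$
and we call the triples $(u,u_1,u_2)$ its *splits*.

**Definition 2.2 (Parse).** A parse chooses a split at the root and, recursively, at every sum node reached. Its *value* is the product of its weights and leaves. Its *shape* is a vtree, that is, a binary tree with one leaf per variable. A circuit is *structured* if all its parses have the same shape.

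A circuit computes the sum of the values of its parses.

**Definition 2.3 (Width).** The *joined graph* of vtrees $V,W$ has their $N$ inner nodes as vertices. Its edges are the tree edges between inner nodes, one edge for each variable connecting its two parents, and one edge connecting the roots. The *width* of two circuits is the largest treewidth of the joined graph of two parses, one from each circuit, whose product is not identically zero.

The joined graph is a connected cubic multigraph. The width is at most 3 for two circuits on one vtree, and for a deterministic circuit paired with itself.

## 3 PC MULTIPLICATION AS ASSEMBLY

This section reduces multiplication to a combinatorial task. We cut pairs of parses into tiles and ask for a grammar that assembles each pair exactly once. Fix circuits $\mathscr A,\mathscr B$ of size at most $s$ with disjoint node sets. Note that $s\ge n$.

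### 3.1 Pairs of Parses as Sets of Tiles

Give each edge of a joined graph a *name*. A tree edge is named by the sum node at its lower end, a variable edge by the two leaves for that variable, and the root edge by $\star$. There are $O(s^2)$ possible names.

An *$\mathscr A$-tile* is a triple of names $t=(e_0,e_1,e_2)$ whose $\mathscr A$-components form a split, where $\star$ stands for the root. Its value is the weight of that split, multiplied by $f(X_i)g(X_i)$ for each variable name $(f,g)$ among $e_1,e_2$. A *$\mathscr B$-tile* is defined likewise, but its value is only the weight. We discard tiles whose value is identically zero. Define formal sums
$$\partial t=e_0-e_1-e_2\ \text{ for }\mathscr A\text{-tiles},\qquad \partial t=e_1+e_2-e_0\ \text{ for }\mathscr B\text{-tiles}.$$

A *configuration* is the set of $N$ tiles of a pair of parses with nonzero product. We identify it with its joined graph. Then
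$$p_{\mathscr A}\,p_{\mathscr B}=\sum_{\text{configurations }G}\ \prod_{t\in G}\operatorname{value}(t).\tag{1}$$

**Lemma 3.1.** A multiset of $N$ tiles with $\sum_t\partial t=0$ is a configuration.

*Proof.* Take a tile of largest scope. Its name $e_0$ must be $\star$, since any other name could only be cancelled by a tile of larger scope. As $\star$ cancels, root tiles of both circuits are present.

Whenever a sum node occurs as $e_1$ or $e_2$, some tile has it as $e_0$. Following these tiles from the two roots gives two parses with $n-1$ tiles each, which exhaust the multiset. The variable names cancel, so the two sets of tiles agree on them. Finally, the tile values are nonzero functions of disjoint sets of variables, so their product is nonzero. ∎

A *region* is a subset $R$ of a configuration. Internal edges cancel in $\partial R=\sum_{t\in R}\partial t$. The remaining names are the *ports* of $R$, and we also write $\partial R$ for the set of ports.

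We will sometimes attach a label to each name of a tile and form the same sums with labelled names. A *boundary* is a formal sum, with coefficients $\pm1$, in which no name occurs twice. If the labelled tiles of a region sum to a boundary, then both ends of each internal edge carry the same label.

### 3.2 Assembly Grammars

**Definition 3.2 (Assembly Grammar).** An assembly grammar is an acyclic context-free grammar with tiles as terminals, such that mapping a complete derivation to its multiset of tiles is a bijection onto the configurations.

A labelled tile in a rule is shorthand for a nonterminal that produces the underlying tile.

**Lemma 3.3.** An assembly grammar can be converted in polynomial time into a circuit for $p_{\mathscr A}p_{\mathscr B}$. The circuit is a PC if both inputs are, and deterministic if both inputs are.

*Proof.* Delete symbols and rules that occur in no complete derivation. Turn nonterminals into sums, rules into products, and tiles into their values. By (1), the result computes $p_{\mathscr A}p_{\mathscr B}$.

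Every complete derivation contains exactly one leaf for each variable. All derivations of a given nonterminal can be completed by the same context, so they contain the same variables, each once. This gives smoothness and decomposability. Nodes of empty scope are constants and are absorbed into weights.

Suppose a sum has two nonzero children on some assignment. Fix a context for it and assign the remaining variables so that the context is nonzero. Two different configurations are now nonzero on one input, which is impossible if both circuits are deterministic. ∎

We say that two circuits can be *multiplied at cost $B$* if a deterministic algorithm builds, in time $B$, a circuit for their product with the two preservation properties of Lemma 3.3. The output then has size at most $B$.

## 4 MULTIPLYING ARBITRARY PCS

Suppose we are given a bound $w\ge2$ on the width, and put $c=3(w+1)$. For a region $R$, a subset $S\subseteq R$ and a set of ports $Y\subseteq\partial R$, define
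$$\operatorname{cost}(S,Y)=|\partial S\,\triangle\,Y|.$$
This is the capacity of the cut $(S,R\setminus S)$ when the ports in $Y$ are unit sources and the other ports are unit sinks. It is submodular in $S$, and
$$|\partial S|\le |Y|+\operatorname{cost}(S,Y),\qquad |\partial(R\setminus S)|\le|\partial R\setminus Y|+\operatorname{cost}(S,Y).\tag{2}$$

**Lemma 4.1.** If $R$ has $k\ge2c$ ports, then some $S\subseteq R$ has at most $c$ edges to $R\setminus S$ and carries between $k/4$ and $2k/3$ of the ports of $R$.

*Proof.* Weight each tile by its number of ports. By the standard separator property of treewidth, deleting at most $w+1$ tiles leaves two nonadjacent parts, each of weight at most $2k/3$. The deleted tiles meet at most $c$ edges and ports. Take $S$ to be the heavier part, which has weight at least $(k-c)/2\ge k/4$. ∎

### 4.1 Bounded Width

When $w$ is small, a nonterminal can record the whole cut function of its region. This is enough to recognize a canonical separator.

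**Theorem 4.2.** Given a bound $w$ on their width, two circuits of size at most $s$ can be multiplied at cost $2^{2^{O(w)}}s^{O(w)}$.

*Proof.* Starting from a whole configuration, divide each region $R$ with at least two tiles into $R_1$ and $R_2=R\setminus R_1$ as follows.

*Case 1: $|\partial R|\le4c$.* Let $R_1$ be the tile at the first port, or the root tile of $\mathscr A$ if there are no ports. Then $|\partial R_2|\le4c+1$.

*Case 2: $|\partial R|=4c+1$.* Take the first $Y\subseteq\partial R$ with $|Y|>c$, $|\partial R\setminus Y|>c$ and $\min_S\operatorname{cost}(S,Y)\le c$. It exists by Lemma 4.1. Let $R_1$ be the inclusion-minimal minimizer, which is unique by submodularity. Neither $\varnothing$ nor $R$ is a minimizer, and by (2) both parts have at most $4c$ ports.

Let $\kappa_R(Y)=\min_{S\subsetneq R}\operatorname{cost}(S,Y)$. The minimum over all $S\subseteq R$ is $\bar\kappa_R(Y)=\min\{\kappa_R(Y),|\partial R\setminus Y|\}$. The *type* of $R$ is $(|R|,\partial R,\kappa_R)$. A single tile has $\kappa(Y)=|Y|$.

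For any division into nonempty parts, the two types determine the type of $R$. Indeed, let $C$ be the set of shared edges. Then
$$\kappa_R(Y)=\min_{C'\subseteq C}\min\{\kappa_{R_1}(Y_1)+\bar\kappa_{R_2}(Y_2),\ \bar\kappa_{R_1}(Y_1)+\kappa_{R_2}(Y_2)\},$$
where $Y_i=(Y\cap\partial R_i)\cup C'$. Here $C'$ chooses a side for the midpoint of each shared edge.

The two types also determine whether the division is the prescribed one. This is clear in Case 1. In Case 2, $\kappa_R$ determines $Y$. The set $R_1$ is a minimizer exactly when $|\partial R_1\triangle Y|=\kappa_R(Y)$. It is then minimal exactly when $\kappa_{R_1}(Y\cap\partial R_1)>|\partial R_1\setminus Y|$.

Use as nonterminals all $2^{2^{O(w)}}s^{O(w)}$ candidate types with at most $4c+1$ ports. Include every binary rule that obeys the composition formula, adds sizes and boundaries, and passes the test for the prescribed division. Let the type of each tile produce that tile. Start from the type with size $N$, boundary $0$ and $\kappa(\varnothing)=0$.

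By Lemma 3.1, a complete derivation yields a configuration. Its types are correct by bottom-up induction, so its divisions are forced from the top down. Conversely, the prescribed divisions of any configuration form a derivation. Apply Lemma 3.3. ∎

### 4.2 Large Width

For $w$ near $\sqrt n$, recording cut functions costs more than listing all assignments. We instead find a separator from a few flow computations and record their certificates as labels. Each certificate must be unique, since otherwise it would multiply the weight of its configuration.

**Lemma 4.3 (Certified Flows).** There are a set of $n^{O(1)}$ labels and a polynomial-time test on labelled tiles with the following property. Let the ports of a region $R$ be divided into sources $Y$, numbered in order, and sinks. Then *exactly one* labelling of the internal edges and ports of $R$ shows these roles on the ports and passes the test at every tile.

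This labelling encodes $f$ edge-disjoint paths from distinct sources to distinct sinks, and a set $S\subseteq R$ with $\operatorname{cost}(S,Y)=f$. The pairs of ports joined by the paths can be read from the port labels. Whether a tile lies in $S$ can be read from its own labels.

The proof is in Appendix A. We choose the sources by the cut-matching game of Khandekar, Rao and Vazirani (2009), with the entropy analysis of Khandekar, Khot, Orecchia and Vishnoi (2007). Fix an integer $K=O(w\log w)$ such that
$$K\ge20cT,\qquad\text{where }T=\lfloor50\ln(9K)\rfloor+1.$$

**Lemma 4.4.** Let $R$ have $k$ ports, where $K<k\le8K$. There is a deterministic strategy that applies Lemma 4.3 to $R$ in $T$ rounds and sees only the port labels. For the set $S$ of the last round, both $S$ and $R\setminus S$ have at most $k-c$ ports. Its choices are computable in time $2^{O(K)}s^{O(1)}$.

*Proof.* Let $Z$ be the set of ports, with one dummy added if $k$ is odd, and put $z=|Z|$. Each failed round will record a perfect matching of $Z$.

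In a round, choose the first $H\subseteq Z$ with $z/5\le|H|\le z/2$ that is crossed by at most $z/10$ recorded pairs. Extend it to the first $Y\supseteq H$ of size $z/2$, and use the ports in $Y$ as sources.

If $f<z/2-c$, the round succeeds. By (2), both parts have at most $z-c-1\le k-c$ ports. All remaining rounds repeat this query. Otherwise the round fails. Complete the $f$ pairs to the first perfect matching between $Y$ and $Z\setminus Y$, adding at most $c$ pairs, and record it.

A suitable $H$ always exists. Consider the partition of $Z$ given by Lemma 4.1. Each recorded matching crosses it at most $2c$ times, because the paths are edge-disjoint. Its smaller side has at least $k/4\ge z/5$ elements, and $2cT\le z/10$.

It remains to bound the number of failures. Give each $v\in Z$ a distribution $\mu_v$ on $Z$, initially concentrated on $v$. After a failure, replace the two distributions of each matched pair by their average.

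For the current $H$, let $\eta_v$ be the mass that $\mu_v$ puts on the side not containing $v$. Averaging a pair within one side preserves $\sum_v\eta_v$, and averaging a crossing pair increases it by at most 1. Thus $\sum_v\eta_v\le z/10$ at the start of the round.

If the round fails, each $v\in H$ is matched to some $v'\notin H$. Their total variation distance is at least $1-\eta_v-\eta_{v'}$. These at most $z/2$ distances sum to at least $z/10$, so their squares sum to at least $z/50$. By Pinsker's inequality, averaging a pair raises the sum of its two entropies, in nats, by at least the squared distance. The total entropy never exceeds $z\ln z$. Hence at most $50\ln z<T$ rounds fail. ∎

Labels accumulate along the recursion, so the recursion must be shallow. Suppose a tile splits a scope of size $a$ into sizes $a_1$ and $a_2$. Its *rank* is the largest $i$ such that the interval $(\max(a_1,a_2),a]$ contains a multiple of $2^i$. Ranks lie between $0$ and $\lfloor\log_2n\rfloor$.

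**Lemma 4.5.** A region $R$ whose ranks are at most $i$ has at most $2|\partial R|+4$ tiles of rank $i$.

*Proof.* Restricted to the two parse trees, $R$ has at most $|\partial R|+2$ components, because the edge above the top tile of a component is a port or the root edge. We show that each component has at most two tiles of rank $i$.

From its top tile, follow larger children while they remain in the component. The intervals of these tiles are consecutive, and their union contains no multiple of $2^{i+1}$. So at most one of these tiles has rank $i$, and the union has length less than $2^{i+1}$.

That length is the total scope size of the subtrees at the smaller children along the path, and these subtrees contain the rest of the component. A tile of rank $i$ in them has scope size at least $2^i$, and both its children have scope size below $2^i$. Such tiles have disjoint scopes, so there is at most one. ∎

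**Theorem 4.6.** Given a bound $w\ge2$ on their width, two circuits of size at most $s$ over $n$ variables can be multiplied at cost
$$s^{O(w\log w)}\,2^{O(w\log^3w\,\log^2n)}\ \le\ s^{O(w\log^3w\,\log n)}.$$

*Proof.* Decompose a configuration recursively, starting with rank bound $i=\lfloor\log_2n\rfloor$.

- *Peel.* If $|\partial R|\le K$, remove the tiles of rank $i$ and decrease $i$. By Lemma 4.5, the remainder has at most $K+3(2K+4)\le8K$ ports.
- *Cut.* If $|\partial R|>K$, divide $R$ by Lemma 4.4.

At most $\lceil7K/c\rceil$ cuts follow each peel. Thus each branch contains at most $D=O(\log w\log n)$ cuts.

The nonterminals are tuples $(\sigma,i,m,\beta)$. The word $\sigma\in\{1,2\}^{\le D}$ records the sides taken at earlier cuts, and $m\le N$ counts tiles. The boundary $\beta$ has at most $8K$ names, each carrying $|\sigma|$ blocks of $T$ flow labels. The start symbol has empty $\sigma$, $i=\lfloor\log_2n\rfloor$, $m=N$ and $\beta=0$. There are three kinds of rule.

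1. If $|\beta|\le K$ and $i\ge0$, allow
$$(\sigma,i,m,\beta)\to t_1\cdots t_r\,(\sigma,i-1,m-r,\beta'),\qquad \beta=\beta'+\textstyle\sum_j\partial t_j.$$
Here $0\le r\le2K+4$, and the $t_j$ are labelled tiles of rank $i$ in increasing order. Each passes all $|\sigma|T$ flow tests. The sides it displays in the last rounds of the blocks must spell $\sigma$.
2. If $|\beta|>K$, allow
$$(\sigma,i,m_1+m_2,\beta)\to(\sigma1,i,m_1,\beta_1)\,(\sigma2,i,m_2,\beta_2).$$
Here $\beta_1+\beta_2$ must be $\beta$ with one more block of labels on each name. These new labels must form a successful transcript of the strategy in Lemma 4.4.
3. The symbol $(\sigma,-1,0,0)$ produces the empty word.

The decomposition above, together with its flow certificates, gives a derivation of every configuration. Conversely, every complete derivation yields a configuration by Lemma 3.1.

For uniqueness, fix the configuration and proceed from the top. A peel rule must remove all tiles of rank $i$, since later rules produce only smaller ranks. At a cut rule for a region $R$, the sum $\beta_1+\beta_2$ is a boundary, so the new labels agree across every internal edge of $R$. They also pass the test at every tile. In each round the strategy forces the port roles, and Lemma 4.3 then forces the whole labelling. The side condition in rule 1 forces the division of $R$. Hence the derivation is unique.

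There are $s^{O(1)}n^{O(DT)}$ labelled tiles, and each rule involves $O(K)$ labelled names. Enumerating the rules and applying Lemma 3.3 gives the stated cost. ∎

### 4.3 A Dichotomy for Architectures

An *architecture*, or region graph, lists the permitted ways of splitting scopes. It allows a vtree if it permits all splits of that vtree. The width of two architectures is the largest treewidth of the joined graph of two vtrees they allow. The next proposition is a lower bound of a familiar kind (see Section 6); Appendix B gives a proof.

**Proposition 4.7.** Let the joined graph of $V,W$ have treewidth $w$, and let $h\ge2$. There are PCs of shapes $V$ and $W$, of size $nh^{O(1)}$ and over domains of size $h^3$, such that every PC for their product has size $h^{\Omega(w)}$.

Taking $h\ge n$ and combining this with Theorem 4.2 gives the following.

**Corollary 4.8.** Fix a class of pairs of architectures, and allow arbitrary finite domains. If the widths in the class are bounded, circuits following these pairs can be multiplied in polynomial time. Otherwise, no polynomial in the input size bounds the size of PCs for their products.

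## 5 MULTIPLYING CONTIGUOUS PCS

For contiguous circuits the joined graphs are planar, so their treewidth is $O(\sqrt n)$. Theorem 4.6 already gives a subexponential bound. To obtain the optimal exponent, we replace flows by breadth-first layers, following the approach of Marx and Miltzow (2016) to counting triangulations.

### 5.1 Configurations as Triangulations

Place points $0,\dots,n$ around the equator of a sphere. Draw the scope $\{X_{i+1},\dots,X_{i'}\}$ as an *arc* from $i$ to $i'$. Singleton scopes and the full scope run along the equator. Other scopes run through the northern hemisphere for $\mathscr A$ and the southern one for $\mathscr B$.

A tile becomes a triangle with corners $i_0<i_1<i_2$. Direct its sides as $i_0\to i_1\to i_2\to i_0$ in the north, and oppositely in the south. A configuration is then an oriented triangulation of the sphere, and its dual is the joined graph.

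Let $\delta(v)$ be the distance of point $v$ from $0$ in this triangulation. For $v\ne0$, let $\pi(v)$ be the first arc from $v$ to a point at distance $\delta(v)-1$. These arcs form a spanning tree $F$.

Cutting the sphere along $F$ gives a polygon with $2n$ sides, triangulated by the tiles. Number its corners $0,\dots,2n-1$ in the direction of its sides. Start at the corner where the root tile of $\mathscr B$ meets point $0$. Each corner $v$ of each tile thus receives a *contour number* $\nu(v)$.

To certify this information, let a tile declare values $\delta(v)\in\{0,\dots,n\}$, arcs $\pi(v)$ at its corners $v\ne0$, and three distinct contour numbers. Call a side $uv$ a *tree side* if it is $\pi(u)$ or $\pi(v)$. We require:

1. $\delta(v)=0$ exactly when $v=0$, and the three values of $\delta$ differ by at most 1.
2. No arc $\pi(v)$ crosses a side of the tile. If $\pi(v)$ is the side $uv$, then $\delta(u)=\delta(v)-1$. No side $uv$ with $\delta(u)=\delta(v)-1$ precedes $\pi(v)$.
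3. A tree side directed $u\to v$ has $\nu(v)\equiv\nu(u)+1\pmod{2n}$. A root tile of $\mathscr B$ has $\nu(0)=0$.

Label each side with $\delta$ and $\pi$ at both ends. Unless it is a tree side, include both contour numbers as well.

**Lemma 5.1.** Each configuration has exactly one family of declarations that satisfies conditions 1–3 and agrees across all sides, namely the true one.

*Proof.* The true values satisfy the conditions. Conversely, agreement around a point makes $\delta(v)$ and $\pi(v)$ well defined. If $\pi(v)$ were absent from the triangulation, it would enter a tile at $v$ and cross the opposite side. So $\pi(v)$ is present.

Condition 1 makes $\delta(v)$ at most the true distance, and following $\pi$ gives the reverse inequality. Condition 2 then forces $\pi$.

Agreement across non-tree sides makes $\nu$ well defined on the corners of the polygon. Condition 3 fixes one number and determines the others in turn. ∎

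### 5.2 Assembling Slabs

The *level* of a labelled tile is its smallest value of $\delta$. Adjacent tiles have levels differing by at most 1. Put $\tau=\lceil\sqrt n\rceil$. For a residue $r\in\{0,\dots,\tau-1\}$, assign a tile of level $\lambda$ to *slab* $\lfloor(\lambda-r)/\tau\rfloor+1$.

For fixed $r$, consider the following grammar, where $0\le j\le n$ and $0\le a\le b\le2n-1$:
$$
\begin{aligned}
S_j&\to Q_j(0,2n-1)\,S_{j+1}, & S_{n+1}&\to\varepsilon,\\
Q_j(a,b)&\to\varepsilon &&\text{if }b-a\le1,\\
Q_j(a,b)&\to Q_j(a+1,b)\ \mid\ t\,Q_j(a,a')\,Q_j(a',a'')\,Q_j(a'',b)&&\text{if }b-a\ge2.
\end{aligned}
$$
Here $t$ ranges over the labelled tiles of slab $j$ with contour numbers $a<a'<a''\le b$.

**Lemma 5.2.** Each labelled configuration has exactly one derivation from $S_0$. If $r$ is a least frequent residue of its tile levels modulo $\tau$, then every nonterminal in this derivation yields a region with at most $8\sqrt n+3$ ports.

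*Proof.* *Uniqueness.* The tiles produced by $Q_j(a,b)$ have all their numbers in $[a,b]$. The rule containing $t$ is used exactly when one of them has smallest number $a$. In that case, $t$ is the unique such tile whose largest number is maximal. The numbers of every other tile determine which child produces it.

*Existence.* Let $P_j(a,b)$ be the set of tiles in slab $j$ with all numbers in $[a,b]$. Call $[a,b]$ *clean* if no other tile of that slab has a number strictly between $a$ and $b$. The full interval is clean. We show by induction that $Q_j(a,b)$ derives $P_j(a,b)$ for clean $[a,b]$, using only clean intervals.

If no tile of $P_j(a,b)$ has number $a$, then $[a+1,b]$ is clean and contains the same tiles. Otherwise, choose $t\in P_j(a,b)$ with numbers $a<a'<a''$ and $a''$ maximal. Tiles do not cross in the polygon. So every other tile has all its numbers in $[a,a']$, all in $[a',a'']$, or none strictly between $a$ and $a''$. By maximality, a tile of $P_j(a,b)$ of the last kind lies in $[a'',b]$. The three intervals are therefore clean, and they partition the remaining tiles.

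*Ports.* An edge between different slabs meets a tile whose level is congruent to $r$. There are at most $3N/\tau\le6\sqrt n$ such edges. This handles the symbols $S_j$.

Now let $[a,b]$ be clean and not the full interval. Consider an arc separating $t\in P_j(a,b)$ from a tile $t'\notin P_j(a,b)$ of the same slab. The tile $t'$ has no number strictly between $a$ and $b$.

If the arc is not in $F$, it must be the single diagonal with numbers $a,b$. If it is in $F$, the walk along the polygon from $a$ to $b$ uses its copy in $t$. The walk does not use its copy in $t'$, since $b-a\ge2$. Viewed in $F$, the walk therefore traverses this arc exactly once, so the arc lies on the tree path between the ends of the walk.

For each $\lambda$, that path has at most two arcs between distances $\lambda$ and $\lambda+1$, and such arcs border only tiles of level $\lambda$. A slab has at most $\tau$ levels. The total is at most $6\sqrt n+1+2\tau\le8\sqrt n+3$. ∎

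**Theorem 5.3.** Any two contiguous circuits of size at most $s$ over $n$ variables can be multiplied at cost $s^{O(\sqrt n)}$. If the largest domain has size $q\ge2$, they can also be multiplied at cost
$$s^{O(1)}\,2^{O(\sqrt{n\log q\,\log s})}.$$

*Proof.* Take one copy of the grammar for each $r$. Extend each nonterminal by a labelled boundary with at most $8\sqrt n+3$ names, and by a vector in $\{0,\dots,N\}^\tau$ that counts tiles by level modulo $\tau$. Require both quantities to add up in every rule.

A new start symbol produces each copy of $S_0$ that has boundary $0$, counts totalling $N$, and $r$ equal to the first residue of minimum count.

By Lemma 3.1, every complete derivation yields a configuration. By Lemma 5.1, the configuration determines the labels, and hence the counts and $r$. By Lemma 5.2, it has exactly one derivation. There are $s^{O(1)}$ labelled tiles, so the grammar can be listed in time $s^{O(\sqrt n)}$. Lemma 3.3 gives the first bound.

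The second bound follows by grouping about $\log s/\log q$ consecutive variables into one (Appendix B). ∎

A weighted context-free grammar in Chomsky normal form with $m$ rules has a contiguous circuit of size $O(mn^3)$ on words of length $n$ (see Zhang et al., 2025).

**Corollary 5.4.** For two fixed weighted grammars in Chomsky normal form, a circuit for their product on words of length $n$ can be built in time $2^{O(\sqrt{n\log n})}$. Within this time one can compute the normalizing constant and any marginal of the product, and sample from it if the weights are nonnegative and the product is nonzero.

This covers conditioning a probabilistic grammar on an unambiguous context-free constraint. It also covers counting the length-$n$ words common to two unambiguous grammars.

### 5.3 Lower Bounds

We use the following result of Amarilli, Capelli, Monet and Senellart (2020). For a graph of bounded degree and treewidth $t$, every decomposable negation normal form (DNNF) for $\bigwedge_{uv\in E}(x_u\vee x_v)$ has size $2^{\Omega(t)}$. The support of a PC has a DNNF of linear size, and existential quantification does not enlarge a DNNF (Darwiche, 2001).

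**Theorem 5.5.** Let $n$ be sufficiently large. The following hold for pairs of deterministic, structured, contiguous PCs over $n$ Boolean variables.

1. For every $n^2\le s\le2^n$, some pair of size at most $s$ has a product for which every PC has size $2^{\Omega(\sqrt{n\log s})}$.
2. Some pair of size at most $n^2$ and depth $O(\log n)$ has a product for which every PC has size $n^{\Omega(\log n)}$.
3. Under the Exponential Time Hypothesis, no algorithm decides in time $2^{o(\sqrt{n\log n})}$ whether a pair of size at most $n^2$ has a nonzero product.

*Proof.* Let $m$ be even, let $b\ge1$, and let $\varphi$ be a CNF with at most $M=mb$ literal occurrences. Use one bit for the variable of each occurrence, and pad to $M$ bits. If the bits are grouped by variable, a constant-width deterministic automaton $E$ checks that copies agree. If they are grouped by clause, another such automaton $C$ checks the clauses. The transitions of both may depend on the position.

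Divide the positions into $m$ blocks of $b$ bits. Odd–even transposition sort on blocks takes $m$ rounds (Baudet and Stevenson, 1978). Hence the permutation between the two orders is a composition of permutations $\sigma_1,\dots,\sigma_m$, each acting within disjoint windows of one or two adjacent blocks.

Take rows $y^0,\dots,y^m\in\{0,1\}^M$ and write them consecutively, reversing the odd rows. Define
$$p_{\mathscr A}=E(y^0)\prod_{i\ge2\text{ even}}[y^i=\sigma_i y^{i-1}],\qquad p_{\mathscr B}=C(y^m)\prod_{i\text{ odd}}[y^i=\sigma_i y^{i-1}].$$

In each function, the factors occupy disjoint intervals. Corresponding windows of consecutive rows are nested around the point where the rows meet. Build each equality factor outwards from that point. At each step, sum over the at most $4^b$ values of the next window, and multiply the inner part by the indicators of the two matching windows. Compile $E$ and $C$ on balanced vtrees by recording the automaton states at the ends of each interval.

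After padding to $n\ge(m+1)mb$ variables, both circuits are deterministic, structured and contiguous. They have size $O(n4^b)$ and depth $O(m+\log n)$. Projecting the support of their product onto one occurrence of each variable in $y^0$ gives $\varphi$. If $\varphi$ is the edge CNF of a cubic expander on $\Theta(M)$ vertices, every PC for the product has size $2^{\Omega(mb)}$.

For part 1, take $b=\lfloor(\log_2s)/8\rfloor$ and the largest admissible even $m$, so that $mb=\Theta(\sqrt{n\log s})$. For part 2, take $s=n^2$, the same formula for $b$, and $m=2\lceil\log_2n\rceil$. For part 3, use the parameters of part 1 with $s=n^2$ and an arbitrary 3-CNF. The hypothesis excludes time $2^{o(M)}$ for formulas with $M$ occurrences (Impagliazzo, Paturi and Zane, 2001). ∎

Part 2 shows that the quasi-polynomial bound of Zhang et al. (2025) has the right order of exponent. The restriction to two factors in Theorem 5.3 is also necessary.

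**Proposition 5.6.** For infinitely many $n$, there are three deterministic, structured, contiguous PCs of size $O(n)$ over $n$ Boolean variables such that every PC for their product has size $2^{\Omega(n)}$.

The proof is in Appendix B.

## 6 RELATED WORK

Products are known to be tractable for a shared vtree (Shen, Choi and Darwiche, 2016), under compatibility (Vergari et al., 2021), and under support compatibility (Wang et al., 2024). Zhang et al. (2025) introduced restructuring and studied the contiguous multiplication problem treated here. The product of a grammar with an automaton goes back to Bar-Hillel, Perles and Shamir (1961).

Arvind, Joglekar and Srinivasan (2009) studied the same operation as the Hadamard product of noncommutative circuits. They proved that testing whether the product of two monotone circuits vanishes is coNP-complete. They also proved an exponential lower bound when the output must be monotone and noncommutative. Our subexponential circuits therefore cannot be contiguous in general.

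For two fixed vtrees, the joined graph is essentially the display graph of phylogenetics (Bryant and Lagergren, 2006). In that case an $s^{O(w)}$ product follows from compiling a single graphical model (Darwiche, 2003). The new point in Theorems 4.2 and 4.6 is that the graph varies over an exponentially large family. Proposition 4.7 is close to the treewidth lower bounds of de Colnet and Mengel (2021) and of Berkholz and Vinall-Smeeth (2025). The reversed rows in Theorem 5.5 are the classical encoding of computations by two grammars (Hartmanis, 1967).

The closest work on canonical separators is by Marx and Miltzow (2016), building on Alvarez et al. (2012). They count annotated straight-line triangulations of a planar point set in subexponential time. Section 5 adapts their use of thin layers and least-parent paths, together with the shifting technique of Baker (1994). Section 4 provides canonical separators without any embedding.

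Theorem 4.2 combines the splitting scheme of Robertson and Seymour (1995) with terminal cut functions (Hagerup et al., 1998). Lemma 4.3 is a proof labelling scheme (Korman, Kutten and Peleg, 2010) with a unique accepted proof. It draws on deferred acceptance (Gale and Shapley, 1962), its multilevel version (Kavitha, 2014), rotations (Irving and Leather, 1986), and the height argument of Goldberg and Tarjan (1988).

## 7 DISCUSSION

Exact multiplication does not require either circuit to have a fixed structure. It suffices that each overlapping pair of parses has small treewidth, even if different pairs need unrelated decompositions. For two contiguous PCs over Boolean variables, with $n^2\le s\le2^n$, the worst-case product size is $2^{\Theta(\sqrt{n\log s})}$.

The constants in our exponents are large, and we do not claim that the constructions are practical. The unconditional lower bounds apply only to nonnegative output circuits. We leave open whether cost $s^{O(w)}$ is achievable for every $w$, and whether the factor $\sqrt{\log n}$ in the exponent can be removed for fixed grammars.

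# Supplementary Materials

## A CERTIFIED FLOWS

We prove Lemma 4.3. We first define a canonical flow by a token process, and then characterize its outcome by local conditions.

**Tokens.** Each internal edge of $R$ has two tokens of priority 0, one starting at each end. Each port has one token, starting at its tile. Its priority is 0 for a sink and $N+1$ for a source. Thus every tile starts with three tokens. The *quota* $q(v)$ of a tile $v$ is 3 minus its number of sources.

When a tile rejects an edge token, the token crosses its edge and its priority rises by 1. A rejected port token leaves $R$ permanently.

A *state* specifies how often each token has been rejected. It determines the *visits* of each token, that is, its successive locations with their priorities. Each visit to a tile is either rejected or currently held. Order the visits at a tile by priority, breaking ties by a fixed order on its tokens. A state is *stable* if every tile $v$ holds exactly $q(v)$ visits, all higher than the visits it has rejected.

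Run the following process from the initial state: while some tile exceeds its quota, the first such tile rejects its lowest held visit.

**Step 1: the process ends in a stable state.** No tile ever falls below its quota. Suppose the set $U$ of tiles that reject infinitely often is nonempty. A tile of $U$ eventually rejects every visit it receives, since only finitely many visits are lower. So eventually $U$ holds no port token and no token of an edge leaving $U$. It then holds $2e(U)\le\sum_{v\in U}q(v)$ tokens, where $e(U)$ counts the edges inside $U$. Hence no tile of $U$ exceeds its quota, a contradiction.

After rejecting a visit, a tile $v$ always holds at least $q(v)$ higher visits. The final state $\xi^*$ is therefore stable.

**Step 2: $\xi^*\le\xi$ coordinatewise for every stable $\xi$.** Otherwise, consider the first time the process rejects a visit that is held in $\xi$, say at $v$. At that time $v$ holds at least $q(v)$ higher visits. All of them occur in $\xi$, and by stability none is rejected in $\xi$. So $v$ exceeds its quota in $\xi$, a contradiction.

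**Step 3: recognizing $\xi^*$.** In a stable state, give a *pointer* to each tile that has rejected a visit. It leads to the current location of the token of the tile's highest rejected visit. That location is the tile itself, a neighbour, or the outside. We claim that $\xi^*$ is the only stable state whose pointers have no cycle, counting loops as cycles.

Suppose a stable state has a pointer cycle. For each tile on the cycle, rewind the corresponding token to that tile's highest rejected visit. These tokens are distinct, because their current locations are distinct. Every tile on the cycle loses one token and gains one. The sets of rejected visits only shrink, and each newly held visit is above the remaining rejected ones. We obtain a smaller stable state. By Step 2, $\xi^*$ has no cycle.

Conversely, let $\xi\ne\xi^*$ be stable. Call a token *moved* if it has more rejections in $\xi$ than in $\xi^*$. Every location holds equally many tokens in the two states. Hence the moved tokens occupy the same set $U$ of locations in both. This set is nonempty, and it consists of tiles because a token that has left cannot move again.

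Each $v\in U$ rejects in $\xi$ a visit that it holds in $\xi^*$. Its highest rejected visit in $\xi$ is at least that high, so it is not among the visits rejected in $\xi^*$. The token of this visit is therefore moved, and in $\xi$ it lies in $U$. Thus the pointers of $\xi$ map $U$ into itself and contain a cycle.

**Step 4: $\xi^*$ defines a maximum flow.** An edge with both tokens at one end carries one unit towards that end. Other edges carry nothing. A source supplies one unit if its token is held, and a sink absorbs one unit if its token has left. The number of tokens at $v$ is $q(v)$ plus the net inflow, so flow is conserved.

Let $\operatorname{ht}(v)$ be the highest priority rejected at $v$, or $-1$ if there is none. Suppose an integer $g\ge0$ is not the height of any tile, and put $U_g=\{v:\operatorname{ht}(v)>g\}$.

A token held at $v\in U_g$ has priority at least $g+1$. If it is an edge token, the other end rejected it at priority at least $g$, so that end is also in $U_g$. Consequently every edge leaving $U_g$ carries one unit outwards.

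Since $|R|\le N$, such a $g$ exists in $\{0,\dots,N\}$. For this $g$, every sink at $U_g$ is used, and so is every source outside $U_g$. The flow value equals $\operatorname{cost}(U_g,Y)$, so the flow is maximum.

**Step 5: priorities are at most $2N+2$.** If some height exceeded $2N+1$, then some $g\in\{N+2,\dots,2N+1\}$ would not be a height, and $U_g$ would be nonempty. By Step 4, $U_g$ holds only the tokens of its own internal edges. Thus $2e(U_g)=\sum_{v\in U_g}q(v)$, which implies that no internal edge of $R$ leaves $U_g$.

The highest rejected visit at each tile of $U_g$ belongs to an edge token. So the pointers map $U_g$ into itself, contradicting Step 3.

**Step 6: labels.** We record four kinds of data, each using $O(\log n)$ bits.

1. *Rejection counts.* The test checks stability at each tile.
2. *Pointer depths.* A tile has depth 0 if it has no pointer or points outside. Otherwise its depth is one more than that of its target. Such numbers exist exactly when the pointers are acyclic, and they are then unique. Together with item 1, this forces $\xi^*$.
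3. *Residual distances.* A tile with an unused source has distance 0. Any other tile has distance one more than the minimum over its residual predecessors, with $\infty$ allowed. The true distances are the only solution. Let $S$ be the set of tiles at finite distance. Since the flow is maximum, $\operatorname{cost}(S,Y)$ equals its value $f$.
4. *Path tags.* Tiles have degree three, so the flow consists of disjoint paths and cycles. A used source with number $i$ has tag $(i,0)$. A tile turns an incoming tag $(i,d)$ into $(i,d+1)$, and $\bot$ into $\bot$. Edges and ports without flow have tag $\bot$. The tags on paths are forced, and those on cycles must be $\bot$. The sink tags reveal which ports are paired.

The label of an internal edge contains its rejection counts, its tag, and the depths and distances of both ends. The two ends are distinguished by their signs in $\partial$. The label of a port contains the corresponding data for one end, together with its role and its sign.

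The test requires the three labels of a tile to agree on that tile's data. It also requires any sign in a port label to be the tile's own. The ends of an internal edge have opposite signs, so an internal edge cannot carry a port label. Every check involves only the three labels of one tile, and exactly one labelling passes. ∎

## B ADDITIONAL PROOFS

**Proof of Proposition 4.7.** Direct the joined graph $G=(U,E)$ down $V$, up $W$, and back along the root edge. A circulation with values in $\mathbb Z_h$ is determined by arbitrary values $y_i$ on the variable edges. The edge above an inner node carries the sum of the $y_i$ in its scope.

Let $X_i=(y_i,a_i,b_i)\in\mathbb Z_h^3$. Assign each inner node of $V$ to the rightmost leaf of its left subtree. This assignment is injective. Let $\mathscr A$ check that $a_i$ is the sum at the node assigned to $i$, and that the one unassigned $a_i$ is 0. At each vtree node it suffices to record the sum of the $y_i$ below it and the value $a_i$ of its rightmost leaf. So $\mathscr A$ has size $nh^{O(1)}$. Define $\mathscr B$ in the same way from $W$ and the $b_i$.

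Take any PC for the product. Sum out the two zero coordinates and one copy of the root-edge value, and expand the leaves into sums of binary products of coordinate indicators. The resulting PC has one variable per edge of $G$, and its support is the set of circulations. Its number of nodes is at most a constant times the original size.

Let $\operatorname{rk}$ be the rank function of the cycle matroid of $G$, and put
$$\lambda(S)=\operatorname{rk}(S)+\operatorname{rk}(E\setminus S)-\operatorname{rk}(E).$$
The graph $G$ is bridgeless, so its branchwidth equals that of its cycle matroid (Hicks and McMurray, 2007; Mazoit and Thomassé, 2007). Branchwidth is within a constant factor of treewidth (Robertson and Seymour, 1991). Hence every parse contains a node whose scope $S$ has $\lambda(S)=\Omega(w)$.

The assignments that have a nonzero parse through such a node form a product set across $(S,E\setminus S)$, and by nonnegativity they are all circulations. Two of them that agree outside $S$ differ by a circulation supported in $S$, and symmetrically. The set therefore has at most
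$$h^{|S|-\operatorname{rk}(S)}\,h^{|E\setminus S|-\operatorname{rk}(E\setminus S)}$$
elements, which is a fraction $h^{-\lambda(S)}$ of all circulations. Covering all circulations requires $h^{\Omega(w)}$ nodes. ∎

**Proof of the second bound in Theorem 5.3.** Let $\ell=\lceil\log s/\log q\rceil$. Since $q\le s$, we have $q^\ell\le s^2$. If $n\le\ell$, list the product explicitly. Otherwise, divide the variables into consecutive blocks of length $\ell$, the last possibly shorter, and regard each block as one variable.

The *core* of a node consists of the blocks contained in its scope. Its *fringe* is the rest of the scope, which has fewer than $2\ell$ variables. For every node $u$ and every assignment $y$ to its fringe, create a node that computes $p_u(y,\cdot)$ on the core. A node with empty core is a constant.

Sums are copied directly. For a product $u=u_1u_2$, the core of $u$ consists of the two child cores and at most one block that straddles the split. If there is such a block, sum over its values $z$. Each term multiplies the appropriate copy of $u_1$, the indicator of $z$, and the appropriate copy of $u_2$. The assignments $y$ and $z$ determine both child fringes. If there is no such block, multiply the two copies determined by $y$.

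The new circuits are contiguous and have size $s^{O(1)}$. Nonnegativity and determinism are preserved. The first bound of Theorem 5.3 multiplies them at cost
$$s^{O(\sqrt{n/\ell})}\le2^{O(\sqrt{n\log q\,\log s})}.$$
Finally, expand each block leaf into a deterministic sum of products of indicators. ∎

**Proof of Proposition 5.6.** Dujmović, Sidiropoulos and Wood (2016) construct an infinite family of bounded-degree expanders with three-page book embeddings. These graphs have treewidth $\Omega(n)$. Their vertices can be numbered $1,\dots,n$ so that the edges split into three noncrossing sets.

Extend one of these sets to a triangulation of the polygon on $0,\dots,n$. For each arc $(a,b)$ and bits $\alpha,\beta$, define an indicator $g_{ab}^{\alpha\beta}(x_{a+1},\dots,x_b)$. It states that $x_b=\beta$ and that, with $x_a=\alpha$, the clause $x_u\vee x_v$ holds for every edge of the set inside $[a,b]$.

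For $b=a+1$ this is a leaf. For a triangle $a<m<b$, it is zero if $ab$ is an edge of the set and $\alpha=\beta=0$. Otherwise,
$$g_{ab}^{\alpha\beta}=\sum_{\gamma\in\{0,1\}}g_{am}^{\alpha\gamma}\,g_{mb}^{\gamma\beta}.$$
Thus $g_{0n}^{00}+g_{0n}^{01}$ is a deterministic, structured, contiguous PC of size $O(n)$ for the clauses of that set.

The product of the three circuits is the indicator of the edge CNF of the expander. By the DNNF bound stated in Section 5.3, every PC for it has size $2^{\Omega(n)}$. ∎
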